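# How many approximation levels are needed to estimate the integral of a power of a density?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tchetgen, Li, Robins and van der Vaart estimate $\int f^p$, for an integer $p\ge3$ and a density $f$ on $[0,1]^d$ in a Hölder ball of order $\alpha\le d/4$, by combining projections of $f$ at three levels. For piecewise polynomial projections on dyadic cubes we show that three levels are necessary if and only if $\alpha<d/12$, and we find the best rates attainable with one and two levels. The lower bounds cover all unbiased estimators of integrals of polynomials in the projections and, for the Haar basis ($\alpha\le1$), all functions of the kernel matrices. The same construction determines, up to a logarithmic factor, the minimax risk among all estimators for bounded densities with a general modulus of smoothness. For some moduli, every fixed number of levels loses a power of the sample size along a subsequence.

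**AMS subject classifications.** Primary 62G05; 62G20; 62C20.

**Keywords and phrases.** Nonlinear functional; Minimax lower bound; Modulus of smoothness; $U$-statistic.

## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent observations from a density $f$ on $[0,1]^d$, and let $\psi(f)=\int f^p$ for a fixed integer $p\ge2$. Over a ball in the Hölder space of order $\alpha\le d/4$, the minimax root mean square error for $\psi(f)$ is of order
$$n^{-4\alpha/(d+4\alpha)},\tag{1.1}$$
whatever the value of $p$. The lower bound is in [2] and [3]. The rate is attained in [2] and [8] for $p=2$, in [7] for $p=3$ and $d=1$, and by Tchetgen, Li, Robins and van der Vaart [12] in general.

The estimator of [12] is unbiased for the integral of a polynomial in three projections of $f$, whereas one projection is enough for $p=2$. We ask whether the number three can be lowered, and whether it remains sufficient for other rates of approximation. For $p\ge3$, and for the projections and the notion of level defined in Section 2, we obtain the following answers.

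* On a Hölder ball with $\alpha\le d/4$, the least number of levels that gives (1.1) is one if $\alpha=d/4$, two if $d/12\le\alpha<d/4$, and three if $\alpha<d/12$.
* For a general modulus of smoothness, the use of only $\ell$ levels costs at most a factor of order $n^{p/(4\ell)}$. For a suitable modulus it costs at least $n^{c/\ell}$ along a subsequence, for every fixed $\ell$.

Both follow from a formula, sharp up to constants, for the best risk attainable with given levels. A companion formula gives the unrestricted minimax risk up to a logarithmic factor.

Work since [12] includes adaptation to $\alpha$ [10] and estimation of $L_p$-norms over Nikolskii classes on $\mathbb R^d$ [5], [6]. The estimator of [6] is a convolution analogue of our one-level estimator. Higher order kernels are truncated along a hyperbola, using many levels, in [11]. Our upper bounds combine this idea with the variance bound of [12]. The lower bounds are the new part, and we know of no earlier lower bound on the number of levels.

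The priors in [3], and the moment matching priors in [5] and [9], consist of bumps of one common width. Discrete power sums are treated by moment matching in [1]. We instead use bumps of up to $p-1$ widths, with signs tied together by a parity constraint. The two resulting priors are random rearrangements of two fixed densities, and the rearrangements can be chosen to be invisible at prescribed levels. Random relabelling is a familiar device for symmetric properties of discrete distributions (see [14]); here it is applied to a tree of cubes.

Section 2 defines the model and the classes of estimators, and Section 3 recalls the case $p=2$. The results are stated in Section 4 and proved in Section 5.

We write $\mathbb U_nh$ for the average of $h(Z_{i_1},\dots,Z_{i_p})$ over all tuples of distinct indices, and assume $n\ge p$. The constants in $\lesssim$ and $\asymp$ depend only on $p$, $d$ and the numbers $r$ and $L$ of Section 2, unless stated otherwise.

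## 2. Projections

Fix an integer $r\ge1$. A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(0+)=0$, $\omega(1)=1$ and $\omega(h)/h^r$ is nonincreasing. For a continuous function $f$ put
$$\|f\|_\omega=\|f\|_\infty+\sup_{z,y}\frac{|\Delta_y^rf(z)|}{\omega(|y|_\infty)},$$
where $\Delta^r_y$ is the $r$th difference with step $y\ne0$, and $z$ and $z+ry$ lie in the cube. The model $\mathcal F$ consists of the densities with $\|f\|_\omega\le L$, for a fixed $L>1$. For $\omega(h)=h^\alpha$ and $r=\lceil\alpha\rceil$ this is a Hölder ball, with the Lipschitz convention at integer $\alpha$. Write
$$R(T)=\sup_{f\in\mathcal F}\big(\mathbb E_f(T-\psi(f))^2\big)^{1/2},\qquad R_n=\inf_TR(T).$$

For $k\in\mathcal K=\{1,2^d,2^{2d},\dots\}$ divide $[0,1]^d$ into $k$ congruent cubes, the cubes of *level* $k$. Let $K_k$ be the orthogonal projection onto the functions that are polynomials of degree less than $r$ on each of them. For $r=1$ this is the Haar projection.

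The kernel $K_k(z,w)$ is bounded by a multiple of $k$ and vanishes unless $z$ and $w$ share a cube. Hence the operators $K_k$ are uniformly bounded in the supremum norm. Whitney's inequality [4] states that, on a cube, the uniform distance from $f$ to the polynomials of degree less than $r$ is at most a constant times the largest $r$th difference of $f$ within that cube. Therefore, for $f\in\mathcal F$,
$$\int K_k(z,w)^2\,dw\lesssim k,\qquad \|f-K_kf\|_\infty\lesssim\varepsilon(k):=\omega(k^{-1/d}).\tag{2.1}$$
In the Hölder case these kernels satisfy the conditions of [12]. Note also that $\varepsilon(2^dk)\ge2^{-r}\varepsilon(k)$.

**Definition 2.1.** Let $\mathbf k=(k_1,\dots,k_\ell)$ be a nonrandom, nondecreasing sequence in $\mathcal K$. An estimator $T$ is *based on the levels* $\mathbf k$ if at least one of the following holds.

(i) There is a polynomial $G$, of any degree, such that for every bounded density $f$
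$$\mathbb E_fT=\int G\big(K_{k_1}f,\dots,K_{k_\ell}f,f\big).$$

(ii) $r=1$, and $T$ is a function of the matrices $\big(K_{k_a}(Z_i,Z_{i'})\big)_{i,i'\le n}$, $a=1,\dots,\ell$.

The estimator of [12], computed with the present kernels, satisfies (i) with $\ell=3$. Condition (ii) permits any use of the information on which observations share a cube at each level. It allows, for instance, sample splitting, thresholding and nonlinear functions of cell counts.

Let $R_n(\mathbf k)$ be the infimum of $R(T)$ over the estimators based on $\mathbf k$, and let $R_{n,\ell}$ be the infimum of $R_n(\mathbf k)$ over all $\mathbf k$ of length $\ell$. Thus $R_{n,1}\ge R_{n,2}\ge\dots\ge R_n$.

## 3. Quadratic functional

For $p=2$ the estimator $\mathbb U_nK_k$ of [8] has bias $\lesssim\varepsilon(k)^2$ and variance $\lesssim1/n+k/n^2$. The smallest $k$ with $\varepsilon(k)^2\le\sqrt k/n$ gives
$$R_{n,1}\lesssim n^{-1/2}\vee\sup_{m\in\mathcal K}\min\big\{\varepsilon(m)^2,\sqrt m/n\big\}.\tag{3.1}$$
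The right side is also a lower bound for $R_n$, by the classical argument or by Theorem 4.3 below. So for $p=2$ one level is optimal for every modulus.

For $p\ge3$ the functional also involves the correlation between the squared oscillation of $f$ at a fine scale and the oscillations at coarser scales. The bounds in the next section measure the cost of estimating these correlations.

## 4. Main results

**Theorem 4.1.** *Let $p\ge3$ and $\omega(h)=h^\alpha$, with $0<\alpha\le\min(r,d/4)$. Then $R_{n,\ell}\asymp n^{-\gamma_\ell}$, where*
$$\gamma_1=\frac{2p\alpha}{(p-1)d+4\alpha},\qquad \gamma_2=\min\Big\{\frac{6p\alpha}{(2p-1)d+12\alpha},\ \frac{4\alpha}{d+4\alpha}\Big\},\qquad\gamma_\ell=\frac{4\alpha}{d+4\alpha}\quad(\ell\ge3).$$

Here $\gamma_1<\gamma_3$ exactly when $\alpha<d/4$, and $\gamma_2<\gamma_3$ exactly when $\alpha<d/12$. For Lipschitz densities, two levels are necessary and sufficient in dimensions 5 to 12, and three in all higher dimensions. The case $\ell\ge3$ is the result of [3] and [12].

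Theorem 4.1 is a consequence of a formula for arbitrary levels. Put $k_0=1$ and $k_{\ell+1}=\infty$, and call the range from $k_{a-1}$ to $k_a$ *band* $a$. Define
$$\rho_n(\mathbf k)=n^{-1/2}\vee\max\,\min\Big\{\varepsilon(k_{a_2-1})^2\prod_{t=3}^j\varepsilon(k_{a_t-1}),\ \Big(\frac{k_{a_2}\cdots k_{a_j}}{n^j}\Big)^{1/2}\Big\},\tag{4.1}$$
where the maximum is over $2\le j\le p$ and $\ell+1\ge a_2\ge\dots\ge a_j\ge1$.

**Theorem 4.2.** *For every $p\ge2$, every modulus and every $\mathbf k$ of length $\ell$,*
$$c_\ell\,\rho_n(\mathbf k)\le R_n(\mathbf k)\lesssim\ell^p\rho_n(\mathbf k),$$
*where $c_\ell>0$ depends only on $\ell,p,d,r,L$. The upper bound is attained by a $U$-statistic of order $p$ that satisfies (i), and also (ii) if $r=1$.*

In (4.1) each band has the amplitude of its coarse end and the dimension of its fine end. Letting the two ends meet gives
$$\rho_n=n^{-1/2}\vee\sup\,\min\Big\{\varepsilon(m_2)^2\prod_{t=3}^j\varepsilon(m_t),\ \Big(\frac{m_2\cdots m_j}{n^j}\Big)^{1/2}\Big\},\tag{4.2}$$
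where the supremum is over $2\le j\le p$ and $m_2\ge\dots\ge m_j$ in $\mathcal K$. This quantity governs the risk when all estimators are allowed.

**Theorem 4.3.** *For every $p\ge2$ and every modulus,*
$$\rho_n\lesssim R_n\lesssim\rho_n\log^p(e/\rho_n).$$
*Moreover, $R_{n,\ell}\lesssim\ell^p\,n^{p/(4\ell)}R_n$ for every $\ell\ge1$.*

The constants do not depend on $\omega$, which may therefore vary with $n$. We do not determine whether the logarithmic factor can be removed.

The last result shows that the order $1/\ell$ of the loss in the exponent is sharp, and that unequal scales are needed in (4.2). Let $\rho_n^=$ be (4.2) with the supremum restricted to $m_2=\dots=m_j$.

**Theorem 4.4.** *Let $p\ge3$. There exist a modulus, a sequence $n_i\to\infty$ and constants $\gamma,c>0$ such that, along $n=n_i$, we have $R_n=n^{-\gamma+o(1)}$ and, for every fixed $\ell$ and all large $i$,*
$$R_{n,\ell}\ge n^{c/\ell}R_n,\qquad\rho_n^=\le n^{-c}R_n.$$

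By (3.1), on this model and along this subsequence, $\int f^p$ is harder to estimate than $\int f^2$ by a power of $n$.

## 5. Proofs

We give one lemma for the upper bounds and three for the lower bounds, and then prove the theorems.

Given $\mathbf k$, let $D_1=K_{k_1}$, let $D_a=K_{k_a}-K_{k_{a-1}}$ for $2\le a\le\ell$, and let $D_{\ell+1}=I-K_{k_\ell}$. These are orthogonal projections with sum $I$. By (2.1), $\|D_af\|_\infty\lesssim\varepsilon(k_{a-1})$ on $\mathcal F$, and $\int D_a(z,w)^2dw\lesssim k_a$ for $a\le\ell$. The first lemma is a version of Lemma 5.1 of [12].

**Lemma 5.1.** *Let $a_1\ge\dots\ge a_p$ with $a_2\le\ell$, and*
$$h(z_1,\dots,z_p)=\Big(D_{a_1}\prod_{t=2}^pD_{a_t}(\cdot,z_t)\Big)(z_1).$$
*Then $\mathbb U_nh$ is unbiased for $\int\prod_{t=1}^pD_{a_t}f$. On $\mathcal F$ its variance is $\lesssim\max_{1\le j\le p}k_{a_2}\cdots k_{a_j}/n^j$, an empty product being 1.*

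*Proof.* Unbiasedness follows because $D_{a_1}$ is self-adjoint. Let $J\subset\{1,\dots,p\}$ have $j\ge1$ elements, the smallest being $t_0$, and let $g=\prod_{t\notin J}D_{a_t}f$. The conditional expectation of $h$ given $(Z_t:t\in J)$ is
$$h_J=\Big(D_{a_{t_0}}\Big[g\prod_{t\in J\setminus\{t_0\}}D_{a_t}(\cdot,Z_t)\Big]\Big)(Z_{t_0}).$$
The functions $f$ and $g$ are bounded, and $D_{a_{t_0}}$ is a contraction in $L_2$. Integrating first over $Z_{t_0}$, we find
$$\mathbb Eh_J^2\lesssim\prod_{t\in J\setminus\{t_0\}}k_{a_t}\le k_{a_2}\cdots k_{a_j}.$$
By the Hoeffding decomposition ([13], Chapters 11 and 12), the variance is $\lesssim\sum_{J\neq\emptyset}n^{-|J|}\mathbb Eh_J^2$. ∎

### The perturbations

Fix $2\le j\le p$ and integers $e_2>\dots>e_j\ge0$ with $e_t\ge e_{t+1}+r+2$. Put $e_1=e_2$. Let $\beta:\mathbb R^d\to[0,1]$ be a fixed smooth function of period 1 in each coordinate, equal to 1 on $[1/4,3/4]^d$ and to 0 near the boundary of $[0,1]^d$. For $2\le t\le j$ define the following objects, ignoring null sets.

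* $\beta_t(z)=\beta(2^{e_t+r}z)$.
* $g_t(z)$ is $+1$ or $-1$ according as the binary digits number $e_t+1,\dots,e_t+r$ of the first coordinate of $z$ have even or odd sum (the Prouhet–Thue–Morse signs). We call these *the digits of $t$*.
* $\Omega_t$ is the set of $z$ with $2^{e_{t'}+r}z\in[1/4,3/4]^d$ modulo 1 for all $t'>t$. It is a union of dyadic cubes of side $2^{-e_t}$, and $\beta_{t'}=1$ on $\Omega_t$ for $t'>t$.
* $S_t$ is the map that flips digit $e_t+1$ of the first coordinate on $\Omega_t$ and is the identity elsewhere. It preserves Lebesgue measure and maps each dyadic cube of side $2^{-e_t}$ onto itself.

For amplitudes $0<\delta_t\le\eta\,\omega(2^{-e_t})$, with $\eta$ a small constant, put
$$u_t=\delta_t\,g_t\beta_t1_{\Omega_t}\quad(2\le t\le j),\qquad u_1=\delta_1\,g_2\cdots g_j\,\beta_21_{\Omega_2},$$
$$f_\pm=1\pm u_1+u_2+\dots+u_j,\qquad\delta=\delta_1\cdots\delta_j.$$

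**Lemma 5.2.** *If $\eta=\eta(p,d,r,L)\le1/(2p)$ is small enough, the following hold.*

*(a) Composition with $S_t$ changes the signs of $u_1$ and $u_t$ and leaves the other $u_{t'}$ unchanged.*

*(b) If $\theta_t:[0,1]^d\to[-1,1]$ is constant on the dyadic cubes of side $2^{-e_t}$ for each $t$, then $1+\sum_{t=1}^j\theta_tu_t$ belongs to $\mathcal F$ and takes values in $[1/2,3/2]$.*

*(c) We have*
$$\sum_{\theta\in\{-1,1\}^j}\theta_1\cdots\theta_j\,\psi\Big(1+\sum_t\theta_tu_t\Big)=2^{j-1}\big(\psi(f_+)-\psi(f_-)\big)\gtrsim\delta.$$

*Proof.* (a) Off $\Omega_t$ both $u_1$ and $u_t$ vanish. On $\Omega_t$ the flip changes the sign of $g_t$ and of no other $g_{t'}$. For $t'>t$ the factor $\beta_{t'}1_{\Omega_{t'}}$ equals 1 on $\Omega_t$. For $t'\le t$ its restriction to $\Omega_t$ depends only on digits after number $e_t+r$.

(b) By (a), $u_t$ integrates to zero over each dyadic cube of side $2^{-e_t}$. The function $\theta_tu_t$ is smooth, because its discontinuous factors jump only where the bump vanishes. Hence
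$$|\Delta_y^r(\theta_tu_t)|\lesssim\delta_t\min(1,2^{e_t}|y|_\infty)^r\le\delta_t\,\frac{\omega(|y|_\infty)}{\omega(2^{-e_t})}\le\eta\,\omega(|y|_\infty).$$
Since $\|1\|_\omega=1<L$ and $\sum_t\delta_t\le1/2$, the claim follows.

(c) By (a), $1+\sum\theta_tu_t$ is a rearrangement of $f_+$ or $f_-$ according to the sign of $\theta_1\cdots\theta_j$. This gives the equality. The sum also equals
$$\frac{p!}{(p-j)!}\int_{[-1,1]^j}\int u_1\cdots u_j\Big(1+\sum_t\theta_tu_t\Big)^{p-j}dz\,d\theta.$$
Here $u_1\cdots u_j=\delta\,\beta_2^21_{\Omega_2}$ is nonnegative, with integral at least $2^{-d(j-1)}\delta$. ∎

Call partitions $\mathcal P_2,\dots,\mathcal P_j$ of the cube *compatible* if $\mathcal P_t$ consists of $m_t$ sets (*cells*) of equal volume, $\mathcal P_t$ refines or equals $\mathcal P_{t+1}$, and $S_t$ maps each cell of $\mathcal P_t$ onto itself. Put $\mathcal P_1=\mathcal P_2$. By Lemma 5.2(a),
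$$\int_Qu_t=0\qquad(Q\in\mathcal P_t,\ 1\le t\le j).\tag{5.1}$$
Let $\chi(z_1,\dots,z_j)$ be the indicator that, for every $t\ge2$, the points $z_t$ and $z_1$ lie in the same cell of $\mathcal P_t$. Write
$$V=(m_2\cdots m_j/n^j)^{1/2}.$$

For $t\ge2$ let $\sigma_t$ be a random function equal to a uniform sign on each cell of $\mathcal P_t$, all these signs being independent. Define
$$f_{\pm,\sigma}=1\pm\sigma_2\cdots\sigma_j\,u_1+\sum_{t=2}^j\sigma_tu_t.$$
Let $\Phi_t$ equal $S_t$ where $\sigma_t=-1$ and the identity elsewhere. It is a measure preserving bijection that maps each cell of $\mathcal P_{t'}$, $t'\ge t$, onto itself. Lemma 5.2(a) therefore gives
$$f_{\pm,\sigma}=f_\pm\circ\Phi,\qquad\Phi=\Phi_j\circ\dots\circ\Phi_2.\tag{5.2}$$

Let $P_\pm$ be the law of a sample of size $n$ from $f_{\pm,\sigma}$, averaged over $\sigma$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 5.3.** *For compatible partitions with $m_j\ge n$, we have $H^2(P_+,P_-)\lesssim\delta^2/V^2$.*

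*Proof.* By (5.1), the allocation of the observations to the cells of $\mathcal P_j$ is uniform, whatever the signs. Given the allocation, the groups of observations in different cells are independent. If $Q\in\mathcal P_j$ receives $N$ observations, their density relative to the uniform law on $Q^N$ is
$$q_\pm(z_1,\dots,z_N)=\mathbb E_\sigma\prod_{i=1}^Nf_{\pm,\sigma}(z_i)\ge2^{-N}.$$

Expand the product. In each term, give the point $z_i$ the label $t$ if it contributes $u_t$, and the label 0 if it contributes 1. A term survives in $q_+-q_-$ only if both of the following hold:

* the number of points with label 1 is odd;
* for each $t\ge2$, every cell of $\mathcal P_t$ contains an even number of points with label in $\{1,t\}$.

By the first condition we can successively choose cells $Q=Q_j\supset\dots\supset Q_2$, with $Q_t\in\mathcal P_t$, each containing an odd number of points with label 1. By the second, $Q_t$ contains a point with label $t$. Thus every surviving term has distinct indices $i_1,\dots,i_j$, with labels $1,\dots,j$, such that $\chi(z_{i_1},\dots,z_{i_j})=1$.

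Let $X$ be the number of ordered $j$-tuples of distinct indices on which $\chi=1$. Summing over the labels of the remaining points gives
$$|q_+-q_-|\le2\delta\,(3/2)^NX.$$
We have $X\le N^j\le j!\,e^N$. The mean of $X$ under the uniform law is $(N)_j\prod_{t=2}^j(m_j/m_t)$, where $(N)_j$ is the falling factorial. Since $9e/2<13$,
$$H^2(q_+,q_-)\le j!\,\delta^2\,13^N(N)_j\,\frac{m_j^{j-1}}{m_2\cdots m_j}.$$

The count $N$ is binomial with parameters $n$ and $1/m_j\le1/n$, so
$$\mathbb E\,13^N(N)_j=(n)_j(13/m_j)^j(1+12/m_j)^{n-j}\lesssim(n/m_j)^j.$$
As $H^2$ is subadditive over products, summation over the $m_j$ cells completes the proof. ∎

**Lemma 5.4.** *Let $T$ satisfy (i) of Definition 2.1. Suppose that, for compatible partitions, $K_{k_a}(u_t1_Q)$ vanishes outside $Q$ for all $a\le\ell$, $1\le t\le j$ and $Q\in\mathcal P_t$. Then $R(T)\gtrsim\min(\delta,V)$.*

*Proof.* Write $\Psi(f)=\mathbb E_fT$. We may assume that $R(T)$, and hence the bias on $\mathcal F$, is at most a small multiple of $\delta$. Then the alternating sum in Lemma 5.2(c) is still $\gtrsim\delta$ when $\psi$ is replaced by $\Psi$. This sum is the integral of a mixed derivative over $[-1,1]^j$. Hence there is $f=1+\sum\theta_tu_t\in\mathcal F$, with $\theta\in[-1,1]^j$, at which the $j$th directional derivative satisfies
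$$\Psi^{(j)}(f)[u_1,\dots,u_j]\gtrsim\delta.$$

For bounded functions $v_t$ with integral zero, differentiation of the product density gives
$$\Psi^{(j)}(f)[v_1,\dots,v_j]=\mathbb E_f\Big[T\sum\prod_{t=1}^j\frac{v_t}{f}(Z_{i_t})\Big],$$
where the sum is over distinct indices. Take $v_t=u_t1_{Q_t}$ with $Q_t\in\mathcal P_t$. By the form of $\Psi$ and the hypothesis, the left side is an integral over $Q_1\cap\dots\cap Q_j$. It vanishes unless these cells are nested. Summing over the nested tuples of cells, we obtain
$$\Psi^{(j)}(f)[u_1,\dots,u_j]=\mathbb E_f[TW],\qquad W=\sum\chi(Z_{i_1},\dots,Z_{i_j})\prod_{t=1}^j\frac{u_t}{f}(Z_{i_t}).$$

By (5.1) the kernel of $W$ has mean zero in each argument separately. Therefore $\mathbb E_fW=0$ and
$$\mathbb E_fW^2\le j!\,n^j2^j\delta^2\int\chi=j!\,2^j\delta^2/V^2.$$
The Cauchy–Schwarz inequality now yields $\operatorname{var}_fT\gtrsim V^2$. ∎

In the applications we take $\delta_t=\eta\,\omega(2^{-e_t})$ for $t\ge2$. We take $\delta_1\le\delta_2$ as large as possible subject to $\delta\le c_0V$, where $c_0$ is so small that Lemma 5.3 gives $H^2(P_+,P_-)\le1/4$. Then
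$$\delta\asymp\min\Big\{\prod_{t=1}^j\omega(2^{-e_t}),\ V\Big\}.\tag{5.3}$$
Moreover $\int\min(dP_+,dP_-)\ge1/2$. Le Cam's two-point argument and Lemma 5.2(c) give, for every statistic $T$,
$$\max_\pm\int\big(T-\psi(f_\pm)\big)^2dP_\pm\ge\tfrac18\big(\psi(f_+)-\psi(f_-)\big)^2\gtrsim\delta^2.\tag{5.4}$$

We also use the bound $R_n\gtrsim n^{-1/2}$. To see it, fix a small smooth $u\ne0$ with integral zero. The function $\theta\mapsto\psi(1+\theta u)$ is strictly convex with derivative zero at 0, so its derivative is bounded away from zero on $[1/2,1]$. Now apply the two-point argument to two values of $\theta$ at distance of order $n^{-1/2}$.

### Proof of Theorem 4.2

*Upper bound.* Expand $\psi(f)=\int(\sum_aD_af)^p$ into $(\ell+1)^p$ terms, and order the indices in each term as $a_1\ge\dots\ge a_p$. Put
$$b=\varepsilon(k_{a_2-1})^2\prod_{t=3}^p\varepsilon(k_{a_t-1}),\qquad v=\max_{1\le j\le p}\big(k_{a_2}\cdots k_{a_j}/n^j\big)^{1/2}.$$
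The term is $\lesssim b$ in absolute value. Estimate it as in Lemma 5.1 if $v\le b$, which forces $a_2\le\ell$, and by zero otherwise. The root mean square error is $\lesssim\min(b,v)$, and $\min(b,v)\le\rho_n(\mathbf k)$ because $\varepsilon\le1$. The sum of these estimators has the stated risk and satisfies (i).

If $r=1$, the kernels with $a_1=\ell+1>a_2$ vanish. The others are linear combinations of expressions
$$\int\prod_{t=1}^pK_{l_t}(z,Z_t)\,dz=\prod_{t=2}^pK_{l_t}(Z_1,Z_t),$$
where the $l_t$ are among the levels and the arguments are numbered so that $l_1$ is the largest. So (ii) holds as well.

*Lower bound.* In this part constants may depend on $\ell$. Put $M=2^{dp(r+2)}$. Replace $k_{\ell+1}$ by a finite element of $\mathcal K$ exceeding $Mk_\ell$ and $n^p$; this does not change (4.1). Call band $a$ *wide* if $k_a\ge Mk_{a-1}$.

Fix a term of (4.1). If $k_{a_j}\le M^{\ell+1}n$, then either $j=2$ and the term is $\lesssim n^{-1/2}$, or $a_j$ can be deleted at the cost of a constant factor. We may thus assume that $k_{a_j}>M^{\ell+1}n$. Now replace each $a_t$ by the largest wide band $a\le a_t$. Such a band exists, and it satisfies $k_a\ge M^{-\ell}k_{a_t}$ and $\varepsilon(k_{a-1})\ge\varepsilon(k_{a_t-1})$. It therefore suffices to treat terms in which all bands are wide and $k_{a_j}\ge Mn$.

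Choose
$$e_t=d^{-1}\log_2k_{a_t-1}+(j-t)(r+2),\qquad2\le t\le j.$$
These numbers have the required gaps, and $\omega(2^{-e_t})\asymp\varepsilon(k_{a_t-1})$. As the band is wide, the digits of $t$ are constant on the cubes of level $k_{a_t}$. Changing them keeps a point inside its cube of level $k_{a_t-1}$.

Form $\mathcal P_t$ by merging those cubes of level $k_{a_t}$ that differ only in the digits of indices $t'$ with $a_{t'}=a_t$. Indices in the same band have the same partition, and each cell of $\mathcal P_t$ lies in a single cube of level $k_{a_t-1}$. Hence the partitions are compatible, with
$$n\le k_{a_t}/M\le m_t\le k_{a_t}.$$
By (5.3), $\delta$ is of the order of the chosen term of (4.1). It remains to show that $R(T)\gtrsim\delta$ for both kinds of estimator.

Suppose that $T$ satisfies (ii). The map $\Phi_t$ permutes the cubes of level $k_{a_t}$ by translations, within each cube of level $k_{a_t-1}$. So $\Phi$ permutes the cubes of each of the levels $k_1,\dots,k_\ell$, and $T$ is unchanged when $\Phi$ is applied to all observations. By (5.2), $T$ has the same law under $f_{\pm,\sigma}$ as under $f_\pm$, for every $\sigma$. Its law under $P_\pm$ is therefore its law under $f_\pm$. Since $f_\pm\in\mathcal F$, (5.4) gives $R(T)\gtrsim\delta$. The densities $f_{\pm,\sigma}$ need not belong to $\mathcal F$ for this argument.

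Suppose that $T$ satisfies (i). We verify the hypothesis of Lemma 5.4 for $Q\in\mathcal P_t$. For $t=1$ we use the band and the digits of $t=2$. If $a\ge a_t$, then $Q$ is a union of cubes of level $k_a$, and the hypothesis is clear.

If $a<a_t$, then $Q$ lies in one cube of level $k_a$. Flipping any one of the $r$ digits of $t$ changes the sign of $u_t1_Q$. For a polynomial $\pi$, we can therefore write $\int u_t1_Q\,\pi$ as an integral against the $r$-fold difference of $\pi$ in the first coordinate, with steps $2^{-e_t-1},\dots,2^{-e_t-r}$. This difference vanishes when $\pi$ has degree less than $r$. Thus $K_{k_a}(u_t1_Q)=0$, and Lemma 5.4 gives $R(T)\gtrsim\delta$. ∎

### Proof of Theorem 4.3

Fix a term of (4.2). If $m_j<n$, then either $j=2$ and the term is below $n^{-1/2}$, or deleting $m_j$ does not decrease the term. So assume $m_j\ge n$.

Multiply each $m_t$ by $2^{d(j-t)(r+2)}$, which changes the term by a bounded factor, and write the result as $2^{de_t}$. The partitions into dyadic cubes of side $2^{-e_t}$ are compatible. For these partitions every $f_{\pm,\sigma}$ belongs to $\mathcal F$, by Lemma 5.2(b), and $\psi(f_{\pm,\sigma})=\psi(f_\pm)$, by (5.2). Thus $R(T)^2$ is at least the left side of (5.4), for every estimator $T$. With (5.3) this proves $R_n\gtrsim\rho_n$.

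For the upper bounds put $x=\rho_n^{1/(2\ell)}\le1$, and let $k_a$ be the smallest element of $\mathcal K$ with $\varepsilon(k_a)\le x^a$. Then $\varepsilon(k_a)\ge2^{-r}x^a$, so that
$$\varepsilon(k_{a-1})\le(2^r/x)\,\varepsilon(k_a),\qquad1\le a\le\ell.$$
The terms of (4.1) with $a_2\le\ell$ are therefore at most $(2^r/x)^p\rho_n$. Those with $a_2=\ell+1$ are at most $x^{2\ell}=\rho_n$. By Theorem 4.2,
$$R_{n,\ell}\lesssim\ell^p\rho_n^{1-p/(2\ell)}.$$
The choice $\ell=\lceil\log(e/\rho_n)\rceil$ gives the upper bound for $R_n$. The last assertion follows from $n^{-1/2}\le\rho_n\lesssim R_n$. ∎

### Proof of Theorem 4.1

Put $s=\alpha/d\le1/4$, so that $\varepsilon(k)=k^{-s}$. We minimize $B=\rho_n(\mathbf k)$ over $\mathbf k$, naming each term of (4.1) by the tuple $(a_2,a_2,a_3,\dots,a_j)$. In the lower bounds we may assume $B<1$. The term $(\ell+1,\ell+1)$ gives
$$k_\ell\ge B^{-1/(2s)}.\tag{5.5}$$
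For every $\ell$, the case $j=2$ of (4.2) gives $R_{n,\ell}\gtrsim n^{-4s/(1+4s)}$.

*One level.* The term $(1,\dots,1)$ of length $p$ gives $k_1^{p-1}\le n^pB^2$. With (5.5) this yields $B\ge n^{-\gamma_1}$. The choice $k_1\asymp n^{p/(p-1+4s)}$ attains this order, since the exponent of $n$ is at least 1.

*Two levels.* The term $(2,2,2)$ shows that $k_2^2\le n^3B^2$ or $k_1\ge B^{-1/(3s)}$. In the first case (5.5) gives $B\ge n^{-3s/(1+2s)}$, and $3s/(1+2s)\le\gamma_2$ for $p\ge3$ and $s\le1/4$.

In the second case consider the term $(2,2,1,\dots,1)$ of length $p$. It shows that $k_2k_1^{p-2}\le n^pB^2$ or $k_1\ge B^{-1/(2s)}$. As before, we also have $k_1^{p-1}\le n^pB^2$. Either way,
$$B^{-1/(2s)-(p-2)/(3s)}\le n^pB^2,$$
that is, $B\ge n^{-6ps/(2p-1+12s)}$. Together with the bound valid for all $\ell$, this proves $R_{n,2}\gtrsim n^{-\gamma_2}$.

Conversely, take $k_1\asymp n^{\gamma_2/(3s)}$ and $k_2\asymp n^{\gamma_2/(2s)}$. Terms with an entry 3, or with at least three entries 2, are $\lesssim n^{-\gamma_2}$ by the first member of the minimum. The others are at most $(k_2k_1^{j-2}/n^j)^{1/2}$. This is largest for $j=2$ or $j=p$, and both values are $\lesssim n^{-\gamma_2}$ by the definition of $\gamma_2$.

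*Three or more levels.* If $s\ge1/12$, two levels already give (1.1). Otherwise take, within the range given in [12],
$$k_1\asymp n,\qquad k_2\asymp n^{3/(2+8s)},\qquad k_3\asymp n^{2/(1+4s)}.$$
Terms with all entries 1 are $\lesssim n^{-1/2}$, and in other terms the entries 1 may be deleted. The remaining terms are bounded by multiples of

* $k_3^{-2s}$, if some entry is 4;
* $n^{-4s}$, if there are at least four entries;
* $\sqrt{k_3}/n$, for $(2,2)$ and $(3,3)$;
* $k_2/n^{3/2}$, for $(2,2,2)$;
* $k_2^{-2s}k_1^{-s}$, for $(3,3,2)$ and $(3,3,3)$.

All of these are $\lesssim n^{-4s/(1+4s)}$. ∎

### Proof of Theorem 4.4

Put $\kappa=1/(6p)$ and $\lambda=1/(7pd)$. Let $Y$ be the continuous function on $[-1,1]$ that is linear on $[2\kappa,3\kappa]$ and satisfies
$$Y(w)=0\ \ (w\le\kappa),\qquad Y(w)=w-\kappa\ \ (\kappa\le w\le2\kappa),\qquad Y(w)=1+w/2\ \ (w\ge3\kappa).$$
Its slopes lie in $[0,7p]$, and $Y(w)\ge w-\kappa$ throughout.

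Let $n_0=1$ and $n_i=2^{(i+1)!}$ for $i\ge1$. Define $\varepsilon(1)=1$ and, for real $k$,
$$\varepsilon(k)=\varepsilon(n_{i-1}^2)\,n_i^{-\lambda Y(\log k/\log n_i-1)},\qquad n_{i-1}^2\le k\le n_i^2.$$
This function is continuous and decreases to zero, and $k^{1/d}\varepsilon(k)$ is nondecreasing. Hence $\omega(h)=\varepsilon(h^{-d})$ is a modulus for every $r\ge1$. Along $n=n_i$,
$$\varepsilon(n^{1+w})=n^{-\lambda Y(w)+o(1)},\qquad\text{uniformly in }|w|\le1.$$
Define $\gamma$ and $A$ by
$$A=1-2\gamma,\qquad\gamma=\lambda\big(2+A-(p-2)\kappa\big).$$
Then $0<\gamma\le3\lambda-\lambda\kappa$ and $5/7\le A<1$.

*The minimax risk.* Write $m_t=n^{1+w_t}$ in (4.2). Terms with $w_2>1$ are at most $n^{-3\lambda+o(1)}$. The others equal $n^{-E+o(1)}$, where
$$E=\max\Big\{\lambda\Big(2Y(w_2)+\sum_{t=3}^jY(w_t)\Big),\ \frac12\Big(1-\sum_{t=2}^jw_t\Big)\Big\}.$$
If $\sum w_t\le A$, the second member is at least $\gamma$. Otherwise $w_2>A/(p-1)>3\kappa$, and the first member is at least $\lambda(2+A-(j-2)\kappa)\ge\gamma$. The value $E=\gamma$ is attained at $j=p$, $w_3=\dots=w_p=\kappa$ and $w_2=A-(p-2)\kappa$, and rounding the $m_t$ to $\mathcal K$ changes only constants. By Theorem 4.3, $R_n=n^{-\gamma+o(1)}$.

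*Equal scales.* Let all $w_t$ equal $w\le1$. If $(j-1)w\le A-\kappa/2$, then $E\ge\gamma+\kappa/4$. Otherwise $w>3\kappa$ and $E\ge\lambda j(1+w/2)$. This is at least $\lambda(2+A-\kappa/2)$ for $j=2$, and at least $3\lambda$ for $j\ge3$. Thus
$$\rho_n^=\le n^{-\gamma-\lambda\kappa/2+o(1)}.$$

*A fixed number of levels.* Given $\mathbf k$ of length $\ell$, put $\Delta=\kappa/(\ell+1)$. Some open interval $(w,w+\Delta)\subset[\kappa,2\kappa]$ contains none of the $\ell$ numbers $\log k_a/\log n-1$. Hence there is a band $a_3$ with
$$k_{a_3-1}\le n^{1+w},\qquad k_{a_3}\ge n^{1+w+\Delta}.$$
Put $w_t=\kappa$ for $4\le t\le p$, and $w_2=A-(p-3)\kappa-w-\Delta/2$, which lies in $[3\kappa,1]$. For $t\ne3$ let $a_t$ be the band with $k_{a_t-1}<n^{1+w_t}\le k_{a_t}$. Then $a_2\ge\dots\ge a_p$.

In the corresponding term of (4.1), the first member of the minimum is at least
$$n^{-\lambda(2+w_2+w-\kappa)-o(1)}=n^{-\gamma+\lambda\Delta/2-o(1)},$$
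and the second is at least $n^{-\gamma+\Delta/4}$. These bounds are uniform in $\mathbf k$, and $\lambda\Delta/2\ge\lambda\kappa/(4\ell)$. By Theorem 4.2, the assertions hold with $c=\lambda\kappa/5$. ∎
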